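# Finite-Memory Equilibria of Linear–Quadratic Mean-Field Games in Multiple Populations with Local Observation

Claude

*Autonomous unpublished manuscript*

**Abstract** Reinforcement learning for linear–quadratic mean-field games relies on an equilibrium controller with finitely many parameters. On a network of populations with noisy mean-fields, the known controller reads the mean-field of every population, however sparse the network. We ask who must observe whom for a finite description to exist. Each mean-field is relayed along the network to an *audience* of populations. We consider games with weak coupling or weakly persistent dynamics, and first show that they have a unique stationary linear equilibrium. Our main result is that this equilibrium has finite memory if any two audiences are nested or disjoint, and otherwise has infinite memory for almost all model parameters. In the latter case, linear controllers of any fixed order have a positive error floor. In particular, observing one's neighbors suffices only on a complete network. The least achievable bound on the number of mean-fields observed per population is exactly the tree-depth of the square of the network, which is logarithmic for a chain.

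**Keywords** Mean-field games · Large population games on networks · Information structures · Tree-depth

## 1 Introduction

Reinforcement learning (RL) in large populations becomes tractable once the search for an equilibrium is confined to a small class of policies. Zaman, Miehling and Başar [12] found such a class for linear–quadratic mean-field games (LQ-MFGs) whose agents form several populations on a sparse network. Their equilibrium controller is affine in the agent's state and the joint mean-field, and its gains are learned against a simulator in which each population's mean-field is driven by its own noise.

The costs in this model are local, but the controller is not. A deterministic mean-field can be computed in advance. A noisy one has to be observed, so every agent is given the mean-fields of all populations. It is natural to ask how much of this observation can be removed without losing the finite-dimensional form of the mean-field equilibrium (MFE).

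The difficulty already appears on the chain $1-2-3$ used in the experiments of [12]. If population 1 cannot see population 3, it must estimate that population's state from the behavior of population 2. This state includes population 3's estimate of population 1, which includes population 1's estimate of population 3, and so on. We determine when this regress terminates.

### 1.1 Contribution

1. *Existence and uniqueness under local observation*: For weak coupling or weak persistence, and for every observation pattern, there is exactly one stationary linear MFE. Every approximate MFE is close to it (Proposition 1).
2. *A criterion for finite memory*: The MFE has finite memory if the audiences form a laminar family. Otherwise it has infinite memory outside a null set of parameters (Theorem 1). This holds in all state and control dimensions.
3. *The exact amount of observation required*: No observation radius below the diameter suffices. With well-chosen audiences, the number of mean-fields observed per population can be reduced to the tree-depth of the squared network, and no further (Corollaries 1 and 2).

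### 1.2 Related Work

The learning algorithms of [12, 13] use the full mean-field. The regress described above is Townsend's problem of forecasting the forecasts of others [10], and Townsend observed that hierarchical information avoids it. It also collapses in some models where the signals reveal enough [6, 9]. Huo and Takayama [5] obtain finite-state equilibria for exogenous ARMA signals and show that this can fail for endogenous ones. Infinite dimensionality was proved for an asset-pricing model by Makarov and Rytchkov [7], and for Townsend's original model by Chahrour and Jurado [2]. These impossibility results, which are the closest to ours, concern particular information structures. We borrow the frequency-domain formulation from this literature. Babichenko [1] gives an impulse-response formulation for finitely many players.

Other known sources of tractability are partial nestedness in teams [4] and conditional independence of private states given public data [11]. Laminarity combines hierarchy and conditional independence recursively. We know of no earlier necessary and sufficient condition on a network observation pattern for finite memory, nor of an earlier connection with tree-depth [8]. Our proofs use the inverse spectral density and the partial coherence, which are familiar from graphical models of time series [3].

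### 1.3 Outline

Section 2 describes the model and Section 3 constructs its equilibrium. Section 4 states the criterion and its consequences, and Section 5 concludes. The longer proofs are in the Appendix.

### 1.4 Notation

We write $[L]=\{1,\dots,L\}$, and $e_k$ for a unit vector. Dropping a population superscript denotes the block diagonal matrix, as in $A=\operatorname{diag}(A^1,\dots,A^L)$. For $f(z)=\sum_n f_nz^n$ with real matrix coefficients, $f^*(z)=f(1/z)^\top$, while $[f]_+$ and $[f]_-$ collect the terms with $n\ge0$ and $n<0$. The space $\mathbb H^2$ consists of the power series with $\|f\|_2^2=\sum_{n\geq 0}\|f_n\|_F^2<\infty$.

## 2 Preliminaries: Multi-population LQ-MFGs with Local Observation

Consider $L$ infinite populations on a connected undirected network. Let $\mathcal L_l$ consist of $l$ and its neighbors. The generic agent of population $l$ has state $Z^l_t\in\mathbb R^m$ and control $U^l_t\in\mathbb R^p$, with

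$$Z^l_{t+1}=A^lZ^l_t+B^lU^l_t+W^l_t+\omega^l_{t+1},\qquad t\in\mathbb Z. \tag{1}$$

The centered Gaussian noise $W^l_t$ is private, and $\omega^l_t\sim\mathcal N(0,\Sigma^l)$ is shared by population $l$. These sequences are i.i.d. and mutually independent. The mean-field $\bar Z^l_t=\mathbb E[Z^l_t\mid\omega]$ is thus driven by $\omega^l$, as in the simulator of [12, Eq. (20)]. The agent's cost is

$$J_l=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|Z^l_t\|^2_{Q^l}+\|U^l_t\|^2_{C^l_U}+\sum_{k\in\mathcal L_l}\|Z^l_t-\bar Z^k_t\|^2_{C_Z^{lk}}\Big]. \tag{2}$$

The offsets of [12] only shift means, and we set them to zero. The weights $C_Z^{lk}=C_Z^{kl}$ are symmetric and vanish for $k\notin\mathcal L_l$. Let $C_Z$ be their block matrix and put $\hat Q^l=Q^l+\sum_kC_Z^{lk}$.

Let $\Theta$ be the open set of parameters $\theta=(A,B,Q,C_U,\Sigma,C_Z)$ for which $(A,B)$ is stabilizable and $C_U$, $\Sigma$ and $\hat Q\pm C_Z$ are positive definite. The condition on $\hat Q\pm C_Z$ holds whenever $Q^l>0$ and $C_Z^{lk}\geq0$.

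The mean-field of population $k$ is relayed along links to its *audience* $\mathcal V_k$, a connected set of populations containing $\mathcal L_k$. Population $l$ therefore observes $\mathcal O_l=\{k:l\in\mathcal V_k\}$, and its generic agent has the information

$$\mathcal G^l_t=\sigma\big(W^l_{n-1},\bar Z^k_n:\ n\le t,\ k\in\mathcal O_l\big).$$

Block $(l,k)$ of a matrix is called *observed* if $l\in\mathcal V_k$ and *hidden* otherwise. The setting of [12] corresponds to $\mathcal V_k=[L]$ for all $k$.

**Definition 1** A *profile* assigns to each $l$ a solution $(Z^l,U^l)$ of (1) that is a square-integrable, causal, time-invariant linear function of $(W^l,\omega)$ and is adapted to $\mathcal G^l$. The *regret* of population $l$ is $J_l$ minus the infimum of (2) over all $\mathcal G^l$-adapted controls, linear or not, with $\sup_{t\geq0}\mathbb E\|Z^l_t\|^2<\infty$. The mean-fields are held fixed in this infimum. A profile is an *$\epsilon$-MFE* if every regret is at most $\epsilon$, and an *MFE* if every regret is zero.

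**Definition 2** A profile has *memory $d$* if, for each $l$, there is an $\mathbb R^d$-valued process $M^l$ of the same kind such that $(U^l_t,M^l_{t+1})$ is a fixed linear function of $M^l_t$, $Z^l_t$ and $(\bar Z^k_t)_{k\in\mathcal O_l}$. It has *finite memory* if this holds for some $d$.

The controllers of [12] have memory zero.

## 3 Mean-Field Equilibrium under Local Observation

Let $P^l$ be the stabilizing solution of the Riccati equation for $(A^l,B^l,\hat Q^l,C^l_U)$, and set

$$R=C_U+B^\top PB,\quad K=R^{-1}B^\top PA,\quad H=(A-BK)^\top,\quad G=BR^{-1}B^\top .$$

Each profile has a transfer function $X=\sum_nX_nz^n\in\mathbb H^2$, defined by $\bar Z_t=\sum_{n\geq0}X_n\Sigma^{-1/2}\omega_{t-n}$.

For $X\in\mathbb H^2$, let $\mathbb H_l(X)$ be the closure of the set of rows $\pi X$, where $\pi$ is a polynomial row vector supported on the blocks $\mathcal O_l$. This space represents the past observed by population $l$. Let $\Pi^X$ project each row in block row $l$ of a matrix function orthogonally onto $\mathbb H_l(X)$, for every $l$. The *mean-field update operator* is

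$$\mathbb T(X)=(I-zH^\top)^{-1}\big(\Sigma^{1/2}+zG\,\Pi^X\mathcal SX\big),\qquad \mathcal SX=\big[(zI-H)^{-1}C_ZX\big]_+ . \tag{3}$$

**Lemma 1** *The MFEs correspond one-to-one to the fixed points of $\mathbb T$ in $\mathbb H^2$. The transfer function of an $\epsilon$-MFE satisfies $\|X-\mathbb T(X)\|_2\le c_\theta\sqrt\epsilon$, where $c_\theta$ does not depend on the profile.*

The map $\mathbb T$ is nonlinear because information depends on behavior. We study it near

$$\Theta_0=\{\theta\in\Theta:\ C_Z=0\ \text{ or }\ A=0\}.$$

This covers arbitrary dynamics with small weights, and arbitrary weights with small state matrices.

**Proposition 1** *There is a connected open set $\mathcal W$, with $\Theta_0\subset\mathcal W\subset\Theta$, such that for each $\theta\in\mathcal W$ the operator $\mathbb T$ has a fixed point $X_\theta$ and, for some $q<1$,*

$$\|\hat Q^{1/2}(\mathbb T(X)-X_\theta)\|_2\le q\,\|\hat Q^{1/2}(X-X_\theta)\|_2\quad\text{for all }X\in\mathbb H^2. \tag{4}$$

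*In particular, the MFE is unique. Both $X_\theta$ and $X_\theta^{-1}$ are holomorphic on the closed unit disc, and the Taylor coefficients of $X_\theta$ are real-analytic in $\theta$.*

## 4 Finite Memory of the Mean-Field Equilibrium

### 4.1 The Laminarity Criterion

Two sets *cross* if they intersect and neither contains the other. A family of sets is *laminar* if no two of its members cross.

**Theorem 1** *Fix the network, the audiences and the dimensions $m,p\geq1$.*

*(a) If $(\mathcal V_k)_{k\in[L]}$ is laminar, the MFE has finite memory for every $\theta\in\mathcal W$. Moreover, for every $\theta\in\Theta$ with $A$ invertible, any MFE for which $X$ and $X^{-1}$ are holomorphic on the closed unit disc has finite memory.*

*(b) If two audiences cross, the following holds for every $\theta\in\mathcal W$ outside a countable union of relatively closed null sets. The function $X_\theta$ is not rational, and for each $d$ there is an $\epsilon_d>0$ such that no profile of memory $d$ is an $\epsilon_d$-MFE.*

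The floor in (b) applies to every algorithm that searches over profiles of a fixed memory, regardless of its sample size.

Both parts are proved by continuing the equilibrium equations to the exterior of the unit disc. For laminar audiences, they can be solved there by successive linear eliminations, so $X_\theta$ is meromorphic on the whole sphere. For crossing audiences, we pass to a limiting game in which the partial coherence of two mean-fields satisfies a closed scalar equation. A winding number then shows that this coherence cannot be rational.

### 4.2 How Much Must Be Observed

Call an audience family *finite* if the MFE has finite memory throughout $\mathcal W$. By Theorem 1, it is equivalent to require this on a subset of positive measure, or to require laminarity.

**Corollary 1** *Suppose that every population observes those within distance $r\ge1$. This family is finite if and only if $r$ is at least the diameter of the network.*

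*Proof* If $i$ and $j$ are at distance $r+1$, their audiences intersect, while $i\notin\mathcal V_j$ and $j\notin\mathcal V_i$. If there is no such pair, every audience is $[L]$. □

One-way observation can be much cheaper. The *square* of the network joins populations at distance one or two. The *tree-depth* of a graph is the least height, counted in vertices, of a rooted forest on its vertex set such that every edge of the graph joins an ancestor to a descendant. For a connected graph it equals one plus the least tree-depth obtainable by deleting a vertex, and in general it is the maximum over components [8]. This recursion gives an optimal forest in which each vertex, together with its descendants, induces a connected subgraph.

**Corollary 2** *The minimum of $\max_l|\mathcal O_l|$ over all finite audience families equals the tree-depth of the square of the network.*

*Proof* Given a laminar family, make $k$ an ancestor of $j$ when $\mathcal V_k\supseteq\mathcal V_j$, breaking ties by index. This defines a forest. Populations within distance two have intersecting audiences and are therefore comparable. Each $j$ observes itself and all its ancestors, so the height is at most $\max_l|\mathcal O_l|$.

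Conversely, take an optimal forest as above. Let $\mathcal V_k$ be the union of the sets $\mathcal L_j$ over $j=k$ and the descendants of $k$. This set is connected. If $\mathcal V_j$ meets $\mathcal V_k$, the subtrees at $j$ and $k$ contain vertices within distance two of each other. These vertices are comparable, and hence so are $j$ and $k$. Thus the family is laminar, and each $\mathcal O_l$ lies on one branch of the forest. □

### 4.3 Examples

The two test networks of [12] behave differently under neighbor observation. The ring of three is complete and has finite memory. On the chain, $\mathcal V_1=\{1,2\}$ crosses $\mathcal V_3=\{2,3\}$, so the memory is almost always infinite.

More observation can destroy finite memory. On the chain $1-2-3-4$, let everyone observe populations 2 and 3, and keep $\mathcal V_1=\{1,2\}$ and $\mathcal V_4=\{3,4\}$. This family is finite, although the information is not hierarchical. It ceases to be finite when population 3 is also allowed to see population 1.

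On a chain of $L$ populations, a uniform radius forces everyone to observe all $L$ mean-fields. Recursively removing the two middle populations shows that $2\lceil\log_2(L/2+1)\rceil$ mean-fields suffice. The tree-depth of a path gives the lower bound $\log_2(L+1)$.

## 5 Concluding Remarks and Future Directions

For the games considered here, finite memory is decided, up to a null set of parameters, by whether two audiences cross. Laminar audiences thus identify the observation patterns under which a finite-dimensional policy search can be exact.

The analysis concerns stationary linear profiles in the infinite-population limit. Existence, uniqueness and Theorem 1(b) are proved on $\mathcal W$ only. Part (a) does not use connectedness of the audiences, whereas our proof of part (b) does. Removing these restrictions, and obtaining finite-sample guarantees for laminar audiences, are left open.

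## Appendix

For $r>1$, let $\mathbb A$ be the Banach algebra of Laurent series with $\sum_n\|f_n\|r^{|n|}<\infty$. Let $\mathbb A^+$ and $\mathbb A^-$ be the subalgebras with only nonnegative and only nonpositive powers. We take $r$ close enough to one that $rH$ is stable and that the functions assumed holomorphic on the closed disc lie in $\mathbb A^+$. Define

$$\mathcal M(z)=I-zH^\top-zG(zI-H)^{-1}C_Z .$$

### Proof of Lemma 1

Fix a profile and a population $l$, and drop the superscript. Put

$$y_t=\sum_kC_Z^{lk}\bar Z^k_t,\qquad s_t=\sum_{n\ge0}H^n\,\mathbb E[y_{t+1+n}\mid\mathcal G_t],\qquad V_t(Z)=Z^\top PZ-2Z^\top(y_t+Hs_t).$$

Then $s_t=\mathbb E[y_{t+1}+Hs_{t+1}\mid\mathcal G_t]$. For any admissible control with stage cost $c_t$, completing the square gives

$$\mathbb E\big[c_t+V_{t+1}(Z_{t+1})-V_t(Z_t)\big]=\mathbb E\|U_t+KZ_t-R^{-1}B^\top s_t\|_R^2+\gamma,$$

where $\gamma$ depends on neither $t$ nor the control. Averaging over $t$ shows that the optimal cost is $\gamma$. Hence the regret of the profile is $\mathbb E\|\delta_t\|_R^2$, where $\delta_t=U_t+KZ_t-R^{-1}B^\top s_t$.

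By Gaussianity, the stacked process $s_t$ has transfer function $\Pi^X\mathcal SX$. Let $\bar\delta$ be the transfer function of the stacked process $\mathbb E[\delta_t\mid\omega]$. Conditioning (1) on $\omega$ yields

$$X-\mathbb T(X)=z(I-zH^\top)^{-1}B\bar\delta .$$

Jensen's inequality gives the stated bound. In particular, an MFE gives a fixed point, and it is determined by that fixed point through $\delta_t=0$.

Conversely, given a fixed point, define $\bar Z$ from $X$ and set

$$Z^l_t=\bar Z^l_t+\sum_{n\geq0}(H^{l\top})^nW^l_{t-1-n}.$$

Choosing $U^l_t$ so that $\delta_t=0$ gives an adapted profile with zero regret. □

### Proof of Proposition 1

**Part I: Construction.** Fix $\theta^\circ\in\Theta_0$ and let $X^\circ=(I-zH^\top)^{-1}\Sigma^{1/2}$ at this parameter. If $A=0$, then $H=0$. Thus $\mathcal SX^\circ=0$ on both parts of $\Theta_0$, and $X^\circ$ is a fixed point.

Let $X_{\mathcal O}$ consist of the block rows $\mathcal O=\mathcal O_l$ of $X\in\mathbb A^+$. The projection of a row $\xi\in\mathbb A^+$ onto $\mathbb H_l(X)$ is $\kappa X_{\mathcal O}$ whenever $\kappa\in\mathbb A^+$ solves

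$$[\kappa X_{\mathcal O}X_{\mathcal O}^*]_+=[\xi X_{\mathcal O}^*]_+ .$$

At the block diagonal $X^\circ$, the operator on the left has the bounded inverse $f\mapsto[f(X^{\circ*}_{\mathcal{OO}})^{-1}]_+(X^\circ_{\mathcal{OO}})^{-1}$. Therefore $\mathbb T$ is an analytic $\mathbb A^+$-valued function of $(X,\theta)$ near $(X^\circ,\theta^\circ)$.

Its derivative in $X$ at that point vanishes if $C_Z=0$. If $A=0$, the derivative removes the constant coefficient, multiplies the other coefficients by $GC_Z$, and deletes their hidden blocks. In this case $P=\hat Q$, so $0\le\hat Q^{1/2}G\hat Q^{1/2}\le I$. Since $\hat Q\pm C_Z>0$, in both cases

$$q_0:=\|\hat Q^{1/2}GC_Z\hat Q^{-1/2}\|<1 .$$

The derivative is thus a contraction when coefficients are measured by $\|\hat Q^{1/2}\cdot\|_F$. The implicit function theorem gives an analytic family $X_\theta$ on a ball around $\theta^\circ$, with $X_\theta^{\pm1}\in\mathbb A^+$.

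At $\theta^\circ$ we have $\mathcal MX^\circ=(I-GC_Z)\Sigma^{1/2}$. After shrinking the ball, we may therefore also assume that

$$\text{every principal block submatrix of }\mathcal M(1)X_\theta(1)\text{ is invertible.} \tag{5}$$

**Part II: The global estimate.** For any $X\in\mathbb H^2$,

$$\mathbb T(X)-X_\theta=z(I-zH^\top)^{-1}G\big[\Pi^X\mathcal S(X-X_\theta)+(\Pi^X-\Pi^{X_\theta})\mathcal SX_\theta\big]. \tag{6}$$

The projection $\Pi^X$ commutes with left multiplication by constant block diagonal matrices. Hence, in the norm of (4), the linear operator acting on $X-X_\theta$ in the first term has norm at most $q_0+o(1)$ as $\theta\to\theta^\circ$, uniformly in $X$.

For the second term, take a row $\xi$ in block row $l$ of $\mathcal SX_\theta$. Write $\xi=\kappa X_\theta+w$, with $\kappa$ supported on $\mathcal O_l$ and $w\perp\mathbb H_l(X_\theta)$. Then $\chi=[wX_\theta^*]_+$ vanishes on $\mathcal O_l$. Both $\kappa$ and $\chi$ tend to zero in $\mathbb A^+$ as $\theta\to\theta^\circ$. Since $\kappa X\in\mathbb H_l(X)$,

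$$\|\Pi^X\xi-\kappa X_\theta\|_2\le\|\kappa\|_\infty\|X-X_\theta\|_2+\|\Pi^Xw\|_2 .$$

To bound the last term, let $\pi$ be a polynomial row supported on $\mathcal O_l$. Put $\Delta=(X-X_\theta)X_\theta^{-1}$ and $v=\pi XX_\theta^{-1}=\pi(I+\Delta)$. Then $\langle w,\pi X\rangle=\langle\chi,v\rangle$. Almost everywhere on the unit circle,

$$|\chi v^*|\le2\|\chi\|\,\|v\|\,\|\Delta\| .$$

This is trivial where $\|\Delta\|\ge1/2$. Elsewhere it follows from $\chi\pi^*=0$ and $\|\pi\|\le2\|v\|$. The Cauchy–Schwarz inequality now gives

$$\|\Pi^Xw\|_2\le2\|\chi\|_\infty\|X_\theta^{-1}\|_\infty^2\|X-X_\theta\|_2 .$$

The second term of (6) is therefore $o(1)\|X-X_\theta\|_2$, uniformly in $X$. This proves (4) on a smaller ball.

Let $\mathcal W$ be the union of these balls. The local families agree by uniqueness. The set $\{A=0\}\cap\Theta$ is convex. Within $\{C_Z=0\}$, any stabilizable pair can be moved by feedback to a stable pair and then scaled to zero. Thus $\Theta_0$, and with it $\mathcal W$, is connected. □

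### Proof of Theorem 1

Both parts use the following identity.

**Lemma 2** *Suppose that $\Xi$, $\tilde X$, $D=\tilde X^{-1}$ and $\sigma=zG\,\Pi^{\tilde X}\mathcal S\Xi$ belong to $\mathbb A^+$. Then $\sigma D$ vanishes on hidden blocks, and*

$$\sigma=zG(zI-H)^{-1}C_Z\Xi+ND^*+Y,$$

*where $N\in\mathbb A^+$ vanishes on observed blocks and $Y\in\mathbb A^-$. Moreover, $\|Y\|_{\mathbb A}=O(\|\Xi\|_{\mathbb A}+\|\sigma\|_{\mathbb A})$, locally uniformly in $\theta$ and $\tilde X$.*

*Proof* The first claim follows from the definition of $\mathbb H_l(\tilde X)$, since $D$ is bounded. Let $w=G\mathcal S\Xi-\sigma/z$. Its rows in block $l$ are orthogonal to $\mathbb H_l(\tilde X)$, so $N=-z[w\tilde X^*]_+$ vanishes on observed blocks. Writing $w=(w\tilde X^*)D^*$ gives the identity, with

$$Y=-zG\big[(zI-H)^{-1}C_Z\Xi\big]_--z[w\tilde X^*]_-D^* .\qquad\square$$

**Part I: Laminar audiences.** Apply Lemma 2 with $\Xi=\tilde X=X$, the transfer function of the MFE. The equation $X=\mathbb T(X)$ gives

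$$\Sigma^{1/2}D=I-zH^\top-\sigma D,\qquad \mathcal MX=\tilde Y+ND^*,\qquad \mathcal M=\tilde YD+N\Psi, \tag{7}$$

where $\tilde Y=\Sigma^{1/2}+Y$ and $\Psi=D^*D$. By the first identity, the block column $D_k$ is supported on $\mathcal V_k$. Hence $\Psi_{jk}=D_j^*D_k=0$ whenever $\mathcal V_j\cap\mathcal V_k=\emptyset$.

Let $\mathbb K$ be the field of meromorphic functions on $\{|z|>1/r\}\cup\{\infty\}$, regarded as functions on the annulus $1/r<|z|<r$. It contains the entries of $\mathcal M$, $\tilde Y$ and $D^*$. We show by induction on $|\mathcal V_k|$ that it contains those of $D_k$.

Fix $l\in\mathcal V_k$ and let

$$\mathcal J=\{j\notin\mathcal O_l:\ \mathcal V_j\cap\mathcal V_k\ne\emptyset\}.$$

Laminarity gives $\mathcal V_j\subsetneq\mathcal V_k$ for $j\in\mathcal J$, so $D_{\mathcal J}$ has entries in $\mathbb K$. All other populations hidden from $l$ have audiences disjoint from $\mathcal V_k$. Blocks $(l,\mathcal J)$ and $(l,k)$ of the last identity in (7) therefore read

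$$\mathcal M_{l\mathcal J}=\tilde Y_{l\cdot}D_{\mathcal J}+N_{l\mathcal J}\Psi_{\mathcal{JJ}},\qquad \mathcal M_{lk}=(\tilde Y_{l\cdot}+N_{l\mathcal J}D_{\mathcal J}^*)D_k .$$

Terms with $\mathcal J=\emptyset$ are omitted, which starts the induction. Since $\Psi_{\mathcal{JJ}}$ is positive definite on the circle, the first equation shows that $N_{l\mathcal J}$ has entries in $\mathbb K$.

As $l$ ranges over $\mathcal V_k$, the second equations form a square linear system over $\mathbb K$ for the blocks of $D_k$ in $\mathcal V_k$. By (7), its matrix is $(\mathcal MX)_{\mathcal V_k\mathcal V_k}$, whose determinant is not identically zero. For $\theta\in\mathcal W$ this follows from (5). If $A$ is invertible, then so is $H$, and it follows because $\mathcal MX$ is meromorphic in $|z|<r$ with value $\Sigma^{1/2}$ at zero. The induction is complete.

Thus $D$ is meromorphic on the sphere, and hence rational. By (7), so is $\sigma D/z$. Since $\ker G=\ker B^\top$, we have $R^{-1}B^\top=\Upsilon G$ for a constant block diagonal $\Upsilon$. The term $R^{-1}B^\top s_t$ of the equilibrium control is then the output of the filter $\Upsilon\sigma D/z$ driven by $\bar Z$. This filter is rational, has no poles in the closed disc, and vanishes on hidden blocks. Stable realizations of its block rows give finite memory.

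**Part II: Crossing audiences.**

*Step 1: Reduction to a bound on the rank.* Let $\operatorname{rk}X$ be the rank of the block Hankel matrix $(X_{a+b-1})_{a,b\ge1}$. By Kronecker's theorem, it is finite exactly when $X$ is rational.

In a profile of memory $d$, the process $(\bar Z_t,\mathbb E[M_t\mid\omega])$ obeys a first-order linear recursion driven by $\omega$. Hence $\operatorname{rk}X\le L(m+d)$. This inequality defines a closed subset of $\mathbb H^2$. By Lemma 1 and (4), every $\epsilon$-MFE lies within $O(\sqrt\epsilon)$ of $X_\theta$. The error floor therefore follows once $\operatorname{rk}X_\theta=\infty$.

Each Hankel minor of $X_\theta$ is analytic on the connected set $\mathcal W$. Thus $\{\theta:\operatorname{rk}X_\theta\le\nu\}$ is either a relatively closed null set or all of $\mathcal W$. It suffices to derive a contradiction from the assumption that, for some $\nu$,

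$$\operatorname{rk}X_\theta\le\nu\quad\text{for all }\theta\in\mathcal W. \tag{8}$$

*Step 2: Choice of populations.* If some crossing pair $\mathcal V_i,\mathcal V_j$ has $j\in\mathcal V_i$, choose it and put $\mathcal I=\{i,j\}$.

Otherwise, choose any crossing pair. Since $\mathcal V_i$ is connected, some $c\in\mathcal V_i\cap\mathcal V_j$ has a neighbor outside $\mathcal V_j$. In the present case $c\neq i,j$, and $\mathcal V_c$ crosses neither $\mathcal V_i$ nor $\mathcal V_j$. The set $\mathcal V_c$ meets $\mathcal V_j$ and is not contained in it, so it contains $\mathcal V_j$. The same argument then shows that it contains $\mathcal V_i$. Put $\mathcal I=\{i,j,c\}$.

In both cases, let $\mathcal V=\mathcal V_i\cup\mathcal V_j$.

*Step 3: A limiting game.* Consider the parameters

$$A^l=2h_le_1e_1^\top,\quad B^l=e_1e_1^\top,\quad C_U^l=I,\quad \hat Q^l=I-2h_l^2e_1e_1^\top,\quad \Sigma^l=\lambda_l^{-2}I .$$

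Here $h_l=0$ for $l\neq i,j$, and $\lambda_l=1$ for $l\notin\mathcal V\setminus\mathcal I$. Set $C_Z^{lk}=e_1e_1^\top/(2L)$ on the edges inside $\mathcal V$, and set all other weights to zero. For small $h$, these parameters lie in $\Theta$ and give $P=I$.

Everything except the first coordinates of the populations in $\mathcal V$ is uncoupled white noise, which splits off from (3) as a constant direct summand. From now on, matrices are indexed by $\mathcal V$. We have $H=\operatorname{diag}(h_l)$ and $G=I/2$, and $\Omega:=GC_Z$ is the adjacency matrix of $\mathcal V$ divided by $4L$.

Write $\Lambda=\operatorname{diag}(\lambda_l)$ and $X=\Lambda^{-1}+\Xi$. Rescaling the rows of $X$ does not change $\Pi^X$, so $X=\mathbb T(X)$ becomes

$$(I-zH)\Xi=zH+zG\,\Pi^{\tilde X}\mathcal S\Xi,\qquad \tilde X=I+\Lambda\Xi . \tag{9}$$

This equation also makes sense when some $\lambda_l$ vanish. Part I of the proof of Proposition 1 applies at $\Xi=0$, $h=0$. It gives a unique small solution in $\mathbb A^+$, analytic on a ball around zero in the variables $(h_i,h_j,(\lambda_l)_{l\in\mathcal V\setminus\mathcal I})$.

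Points of this ball with $h=0$ and all $\lambda_l>0$ correspond to parameters in $\Theta_0$. By (8) and uniqueness, $\operatorname{rk}\Xi\le\nu$ near such points. By analyticity, this holds on the whole ball. We may therefore set

$$\lambda_l=0\quad(l\in\mathcal V\setminus\mathcal I),\qquad h_i=\eta,\qquad h_j=\alpha\eta,$$

and conclude that $\Xi$ is rational for all small $\alpha,\eta>0$. In this limit, only the mean-fields in $\mathcal I$ carry information.

*Step 4: An equation for the partial coherence.* The fixed-point map in (9) preserves the subspace of functions whose columns outside $\mathcal I$ vanish. By local uniqueness, $\Xi$ lies in this subspace. Also, $\|\Xi\|_{\mathbb A}=O(\eta)$.

Let $D=\tilde X^{-1}$ and $\Psi=D^*D$. For $k\in\{i,j\}$, put

$$d_k=e_k-\Xi De_k,\qquad \ell_k=d_k^*\Lambda .$$

Then $De_k=\Lambda d_k$ for $k\in\{i,j\}$, whereas $De_l=e_l$ for $l\notin\mathcal I$. Consequently $\Psi_{lk}=0$ for such $l$ and $k$, and $\Psi_{kk'}=\ell_kd_{k'}$ for $k,k'\in\{i,j\}$.

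Since $H\Lambda=H$, equation (9) gives $\Xi D=zH+\sigma D$ in the notation of Lemma 2. Thus $d_k$ is supported on $\mathcal V_k$. The same lemma gives $\mathcal M\Xi=zH+Y+ND^*$.

Multiply the last identity by $De_k$. When $c$ is present, all of $\mathcal V$ observes it, so $Ne_c=0$. We obtain

$$\mathcal Me_k=\rho\,d_k+\Psi_{ik}Ne_i+\Psi_{jk}Ne_j,\qquad k\in\{i,j\}, \tag{10}$$

where, uniformly on $|z|\geq1$,

$$\rho=I-(I-H/z)^{-1}\Omega+Y\Lambda=I-\Omega+O(\eta).$$

Let $I_k$ be the coordinate projection onto $\mathcal V_k$. Let $\Gamma_k$ be the inverse of the $\mathcal V_k\times\mathcal V_k$ submatrix of $\rho$, extended by zero. Define

$$u_k=\Gamma_k\mathcal Me_k,\qquad E_j=-\Gamma_j(I-I_i)\rho I_i,\qquad E_i=-\Gamma_i(I-I_j)\rho I_j .$$

These functions, and the rows $\ell_k$, are holomorphic for $1\le|z|<\infty$. Finally, put

$$\tau=\Psi_{ij}/\Psi_{ii},\qquad\tau'=\Psi_{ji}/\Psi_{jj},\qquad x=\tau\tau' .$$

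The function $x(z)$ is rational. On the circle it is the squared partial coherence of mean-fields $i$ and $j$, and it is $O(\eta^2)$ there.

The vectors $\mathcal Me_i$ and $Ne_j$ are supported on $\mathcal V_i$, while $Ne_i$ vanishes on $\mathcal V_i$. Applying $I-I_i$ to (10) with $k=i$ therefore gives $\Psi_{ii}Ne_i=-(I-I_i)\rho d_i$. Applying $\Gamma_j$ to (10) with $k=j$, and then exchanging $i$ and $j$, gives

$$d_j+\tau E_jd_i=u_j,\qquad d_i+\tau'E_id_j=u_i . \tag{11}$$

Hence $d_i=(I-xE_iE_j)^{-1}(u_i-\tau'E_iu_j)$. Define

$$\psi=\ell_iu_j,\quad a=\ell_i(I+E_j)(I-xE_iE_j)^{-1}u_i,\quad b=\ell_i(I+E_j)(I-xE_iE_j)^{-1}E_iu_j,$$

and define $\psi',a',b'$ by exchanging $i$ and $j$.

Apply $\ell_i$ to the first equation in (11) and use $\ell_id_j=\tau\ell_id_i$. This yields $\tau a=\psi+xb$. Likewise, $\tau'a'=\psi'+xb'$. Multiplying these equations, we find that on the unit circle

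$$x(z)\,\mathcal F(z,x(z))=\psi(z)\psi'(z),\qquad \mathcal F:=aa'-\psi b'-\psi'b-xbb', \tag{12}$$

where $\mathcal F$ is regarded as a function of two independent variables $(z,x)$.

*Step 5: The coefficients of (12).* Put $\zeta=\eta z$ and work in the region $\eta\le|\zeta|\le2$. A superscript $0$ denotes the matrix obtained by replacing $\rho$ with $I-\Omega$.

Since $\mathcal V_k$ is connected, the Neumann series shows that $\Gamma_k^0$ is entrywise positive on $\mathcal V_k\times\mathcal V_k$. In particular, $g_k=\Gamma_k^0e_k$ is positive on $\mathcal V_k$, and $g_k(k)\ge1$. The matrices

$$E_j^0=\Gamma_j^0(I-I_i)\Omega I_i,\qquad E_i^0=\Gamma_i^0(I-I_j)\Omega I_j$$

are entrywise nonnegative. They satisfy $E_j^0e_i=E_i^0e_j=0$, because audiences contain neighborhoods. Uniformly in the region,

$$\ell_k=e_k^\top+O(\eta),\qquad u_i=e_i-\zeta g_i+O(\eta),\qquad u_j=e_j-\alpha\zeta g_j+O(\eta).$$

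Fix a small $x_0>0$ and let $(\alpha,\eta)\to0$. Uniformly in the region and for $|x|\le x_0$, we have $\psi\to0$, $b\to0$ and $a'\to1$, while $\psi'$ and $b'$ stay bounded. Hence, with the same uniformity,

$$\psi\psi'\to0,\qquad \mathcal F-\big(1-\zeta\phi(x)\big)\to0,\qquad \phi(x):=e_i^\top(I+E_j^0)(I-xE_i^0E_j^0)^{-1}g_i . \tag{13}$$

Clearly $\phi(0)\ge1$. Because the audiences cross, the connected set $\mathcal V_j$ contains an edge leaving $\mathcal V_i$. Thus $E_j^0g_i$ is positive on $\mathcal V_j$. For the symmetric reason, $E_i^0E_j^0g_i$ is positive on $\mathcal V_i$. Therefore

$$\frac{d\phi}{dx}(0)\ \ge\ e_i^\top E_i^0E_j^0g_i>0 . \tag{14}$$

We also need $\psi\psi'\neq0$. Linearizing (9) gives $\Xi_1e_k=h_ke_k+I_k\Omega\,\Xi_1e_k+O(\eta^2)$, so $\Xi_1e_k=h_kg_k+O(\eta^2)$. On compact subsets of $0<|\zeta|\leq2$, it follows that

$$\ell_k=e_k^\top-\eta h_k\zeta^{-1}g_k^\top\Lambda+O(\eta^3).$$

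Only coordinates in $\mathcal I\cap\mathcal V_i\cap\mathcal V_j$ contribute to $\psi$ and $\psi'$. For fixed small $\alpha>0$, their values are as follows, up to factors $1+O(\eta)$.

| $\mathcal I\cap\mathcal V_i\cap\mathcal V_j$ | $\psi$ | $\psi'$ |
|---|---|---|
| $\{i,j\}$ | $-\alpha\zeta\,g_j(i)$ | $-\zeta\,g_i(j)$ |
| $\{j\}$ | $-\eta^2\zeta^{-1}g_i(j)\,(1-\alpha\zeta g_j(j))$ | $-\zeta\,g_i(j)$ |
| $\{c\}$ | $\alpha\eta^2g_i(c)g_j(c)$ | $\alpha\eta^2g_i(c)g_j(c)$ |

By Step 2, these are all the cases. In each of them, $\psi\psi'$ has no zero on a given compact subset of $0<|\zeta|\le2$ once $\eta$ is small enough.

*Step 6: The contradiction.* Let $\zeta_0=1/\phi(0)\in(0,1]$. By (14), we can choose $x_1\in(0,x_0)$ with $\phi(x)\ne\phi(0)$ on $|x|=x_1$. Next choose an open disc $\mathcal D$ centered at $\zeta_0$, with closure in $0<|\zeta|<2$, and then $x_2\in(0,x_1)$, such that $1-\zeta\phi(x)$ has no zero on the compact sets

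$$\{\zeta\in\overline{\mathcal D},\ |x|=x_1\}\qquad\text{and}\qquad\{|\zeta|\le2,\ \zeta\notin\mathcal D,\ |x|\le x_2\}.$$

Take $\alpha$ small, and then $\eta$ small. By (13), $\mathcal F$ is bounded away from zero on the parts of these sets with $|\zeta|\geq\eta$. Moreover, the equation $x\mathcal F=\psi\psi'$ has no solution in our region with $\zeta\notin\mathcal D$ and $|x|=x_2$, or with $\zeta\in\overline{\mathcal D}$ and $|x|=x_1$.

The rational function $x(z)$ satisfies (12) and $|x(z)|<x_2$ on the unit circle. By analytic continuation, (12) persists along any path in the region as long as $|x(z)|<x_0$. The region with $\mathcal D$ removed is connected, so $|x(z)|<x_2$ throughout it. Continuing inward from $\partial\mathcal D$ gives $|x(z)|<x_1$ on $\overline{\mathcal D}$. Thus $x(z)$ and $\mathcal F(z,x(z))$ are holomorphic there and satisfy (12).

On $\partial\mathcal D$, the functions $\mathcal F(z,t\,x(z))$, $0\le t\le1$, do not vanish. At $t=0$ the function is uniformly close to $1-\zeta/\zeta_0$, so each of them has winding number one. By the argument principle, $\mathcal F(z,x(z))$ has a zero in $\mathcal D$. By (12), so does $\psi\psi'$, contrary to Step 5. This refutes (8) and completes the proof. □
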